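# A THRESHOLD FOR THE DAI–LIAO PARAMETER OF THE PROJECTED PRP CONJUGATE GRADIENT ALGORITHM AT SINGULAR MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected Polak–Ribière–Polyak (PRP) algorithm of Huang, Wan and Deng is globally convergent for every value of its Dai–Liao parameter $t\in[0,1)$. We study how $t$ affects its speed on convex $C^2$ functions whose Hessian at the unique minimizer has a one-dimensional kernel, and which grow like a power along the corresponding valley. Measured against the gradient flow along the valley, a sublinearly convergent run has speed at most $1/\delta$, where $\delta$ is the line search constant. For small $\delta$ there is a threshold at $t=1/3$.

In the plane, a sublinear run that accepts the trial step infinitely often has an explicit speed, independent of $\delta$, if $0<t<1/3$. Its speed has the maximal order $1/\delta$ if $t\ge 1/3$, provided that $t$ avoids a discrete set and the nonzero eigenvalue exceeds an explicit bound. In any dimension, if $t>1/3$ and $t\ne1/2$, the progress of a sublinear run is at least of order $\delta^{-2/3}$ times the number of iterations at which the gradient is not almost parallel to the kernel. This fails for every $t\in(0,1/3)$.

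2020 *Mathematics subject classification*: primary 90C30; secondary 65K05, 90C25.

*Keywords and phrases*: PRP method, Dai–Liao parameter, projected method, singular minimizer, rate of convergence.

## 1. Introduction

Conjugate gradient methods store only a few vectors, and are therefore a standard tool for the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

They generate points $x_{k+1}=x_k+\alpha_kd_k$, starting with $d_0=-g_0$. Here $g=\nabla f$ and $g_k=g(x_k)$, and we put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The PRP method and the method of Dai and Liao [8] take $d_{k+1}=-g_{k+1}+\beta_kd_k$ with, respectively,

$$\beta_k^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{\rm DL}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}.$$

Huang, Wan and Deng [10] combined these formulae with the projection of An et al. [3]. For convex $f$ their direction is

$$d_{k+1}=-g_{k+1}+\beta_k\Big(I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}\Big)d_k,\qquad \beta_k=\frac{g_{k+1}^T(y_k-ts_k)}{\|g_k\|^2+tg_{k+1}^Td_k}, \tag{1.2}$$

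where $0\le t<1$. As in Zhang et al. [14], the step length must pass the test

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{1.3}$$

The convergence theorem in [10] treats all values of $t$ alike. The experiments there show that $t$ can matter considerably, notably on a problem whose Hessian at the solution is singular.

The choice of the Dai–Liao parameter was posed as an open problem by Andrei [4]. Most proposed answers optimize a property of the matrix that produces a single direction, such as its condition number [5–7], and do not compare rates of convergence. Li and Zhou [11] prove local linear convergence of a modified PRP method, but that method has no such parameter. For singular minimizers with quartic growth, Davis et al. [9] obtain nearly linear convergence with long gradient steps that are not subject to (1.3). We know of no earlier theorem showing how $t$ changes the asymptotic speed of (1.2).

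We give such a theorem for minimizers at which the Hessian has a one-dimensional kernel. The mechanism is easiest to see in the plane. Put

$$\tau=\frac t{1-t},\qquad F_\beta(r)=\frac{1+\beta r^2}{|1-\beta|\,r}, \tag{1.4}$$

and let $r$ be the modulus of the ratio of the gradient components across and along the valley. After an exact step the direction is parallel to the valley, where the curvature is too small for another exact step to pass (1.3). The algorithm falls back on a unit step. This hardly changes the gradient, so $\beta_k\approx\tau$, and the next exact step replaces $r$ by $F_\tau(r)$.

For $0<t<1/3$ this map has an attracting fixed point. The iterates then zigzag, much as those of steepest descent do [1]. For $t\ge1/3$ and $t\neq 1/2$ the map has no fixed point, and the iterates climb the wall of the valley. This is useful, because a unit step parallel to the valley is $1+r^2$ times as long as a unit gradient step on its floor.

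Theorem 4.2 turns this picture into asymptotic rates in the plane. Theorem 3.4 shows that the same threshold appears in every dimension, whatever the nonzero eigenvalues, if only iterations away from the floor are counted. Both theorems require $\delta$ to be small. They concern the constant in a sublinear rate, which in the plane can change the iteration count by a factor of order $1/\delta$.

Section 2 reduces the algorithm to a limit model. Sections 3 and 4 treat general dimension and the plane. Section 5 works out an example with the parameter values of [10].

## 2. The projected PRP algorithm near a singular minimizer

We use exact arithmetic and stopping tolerance zero.

**Algorithm 2.1** (Huang, Wan and Deng [10], for convex $f$).

*Step 0.* Fix $\varepsilon_0,\rho,\delta\in(0,1)$, $t\in[0,1)$ and $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $v_k=(g(x_k+\varepsilon_0d_k)-g_k)/\varepsilon_0$.

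*Step 2.* If the trial step $\|g_k\|^2/|d_k^Tv_k|$ is defined and satisfies (1.3) strictly, take it as $\alpha_k$. We call this an *E-step*, since it is exact on convex quadratics. Otherwise let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ satisfying (1.3). We call this a *B-step*.

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, compute $d_{k+1}$ from (1.2), increase $k$ and return to Step 1.

In [10] a different denominator is used when $y_k^Td_k<0$, which never happens for convex $f$. The projection gives $g_k^Td_k=-\|g_k\|^2$. We write $f_k=f(x_k)$, $\Delta_k=f_k-f_{k+1}$ and $x=(u,\xi)\in\mathbb R\times\mathbb R^{n-1}$, where $n\ge2$. The following assumptions hold throughout.

**Assumption 2.2.** The function $f$ is convex and $C^2$, its only minimizer is $0$, and $f(0)=0$. Moreover $\nabla^2f(0)=H=\operatorname{diag}(0,A)$, where $A$ has smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. We put $\kappa=L/\mu$.

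**Assumption 2.3.** The function $\phi(u)=\min_\xi f(u,\xi)$ satisfies $\phi(u)\sim a|u|^p$ as $u\to0$, for some $a>0$ and $p>2$.

The second assumption follows from the first if $f$ is real analytic. The reduction to $\phi$ is classical; see [9, Section 3]. By the implicit function theorem, the minimizing $\xi(u)$ is $C^1$ near $0$, and $\phi$ is $C^2$ there with $\phi''(0)=0$. Since $\phi$ is convex, $|\phi'(u)|\sim ap|u|^{p-1}$.

Write $g=(q,w)$, $\omega=w/q$ and $\psi(x)=f(x)-\phi(u)$. Taylor expansion about $(u,\xi(u))$ gives

$$\psi\asymp\|w\|^2,\qquad q=\phi'(u)+o(\|w\|)\qquad(x\to0). \tag{2.1}$$

We measure progress by

$$T_k=\frac{f_k^{-(p-2)/p}}{p(p-2)a^{2/p}}. \tag{2.2}$$

Asymptotically, this is the time that the flow $\dot u=-\phi'(u)$ needs to reach the value $f_k$. We call $T_k/k$ the *speed*. If it has a positive limit, then the number of iterations needed to reach a small function value is asymptotically inversely proportional to that limit. A run is *sublinear* if it is infinite and $f_k$ does not tend to zero R-linearly.

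**Proposition 2.4.** *For all runs started in a fixed bounded set, there is a constant $C$ such that $\|d_k\|\le C\|g_k\|$ and $1/C\le\alpha_k\le1/\delta$. Hence $\Delta_k\asymp\|g_k\|^2$, and every infinite run converges to $0$.*

**Proof.** The iterates lie in a compact convex level set, on which $g$ has a Lipschitz constant $L_1$. Convexity and (1.3) give $\delta\alpha_k^2\|d_k\|^2\le\Delta_k\le\alpha_k\|g_k\|^2$. Since $\|d_k\|\ge\|g_k\|$, we obtain $\alpha_k\le1/\delta$. The denominator of $\beta_k$ equals $(1-t)\|g_k\|^2+ty_k^Td_k$, so

$$|\beta_k|\,\|d_k\|\le\frac{(L_1+t)\alpha_k\|d_k\|^2}{(1-t)\|g_k\|^2}\|g_{k+1}\|\le\frac{L_1+t}{(1-t)\delta}\|g_{k+1}\|.$$

Thus $\|d_k\|\le U\|g_k\|$ for some $U$. All segments $[x_k,x_k+d_k]$ therefore lie in a ball on which $\|\nabla^2f\|\le L_2$, say. An E-step has $\alpha_k\ge1/(L_2U^2)$, and a B-step has $\alpha_k\ge\min\{1,\rho/((\delta+L_2/2)U^2)\}$. Finally, $\sum\Delta_k<\infty$ gives $g_k\to0$, and so $x_k\to0$. □

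The test (1.3) imposes a speed limit. A related sublinear rate, for boosted DC algorithms on $u^4/4$, appears in [2].

**Proposition 2.5.** *An infinite run is sublinear if and only if $\omega_k$ is defined and bounded for all large $k$. In that case*

$$T_{k+1}-T_k=\frac{\Delta_k}{q_k^2}+o(1),\qquad\limsup_{k\to\infty}\frac{T_k}k\le\frac1\delta. \tag{2.3}$$

**Proof.** Put $\phi_k'=\phi'(u_k)$ and $\psi_k=\psi(x_k)$. Convexity and (1.3) give

$$\phi(u_k)-\phi(u_{k+1})\le|\phi_k'|\sqrt{\Delta_k/\delta}\le\frac{\Delta_k}2+\frac{\phi_k'^2}{2\delta}.$$

By Proposition 2.4 and (2.1), there is $b\in(0,1/2)$ with $\Delta_k\ge4b\psi_k$ for large $k$. Hence

$$\psi_{k+1}\le\psi_k-\frac{\Delta_k}2+\frac{\phi_k'^2}{2\delta}\le(1-2b)\psi_k+\frac{\phi_k'^2}{2\delta}. \tag{2.4}$$

Let $K=1/(2b\delta)$. If $\psi_k>K\phi_k'^2$ for all large $k$, then $\psi_{k+1}\le(1-b)\psi_k$. In that case $\|g_k\|$ and $f_k\le\|g_k\|\|x_k\|$ tend to zero R-linearly.

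Suppose instead that $\psi_k\le K\phi_k'^2$ at some large $k$. Then $\psi_{k+1}\le(1-b)K\phi_k'^2$. Also $\|s_k\|=O(|\phi_k'|)$, so $\phi_{k+1}'=(1+o(1))\phi_k'$. The inequality therefore persists, and $\omega_k$ is bounded by (2.1).

Conversely, let $\omega_k$ be bounded. Then $q_k\sim\phi_k'\sim\phi'_{k+1}$, and both $\psi_k$ and $\Delta_k$ are $O(\phi_k'^2)=o(\phi(u_k))$. Hence $f_{k+1}\sim f_k\sim\phi(u_k)$, and the run is sublinear. The derivative of (2.2) with respect to $f_k$ is $-(1+o(1))/\phi_k'^2$, which gives the first part of (2.3).

The sequence $V_k=\psi_k/\phi_k'^2$ is bounded, and (2.4) gives

$$T_{k+1}-T_k\le 1/\delta+2(V_k-V_{k+1})+o(1).$$

Summation completes the proof. □

The limit model is Algorithm 2.1 applied to $u+\frac12\xi^TA\xi$, with an arbitrary initial direction and with ties resolved either way.

**Definition 2.6.** A *model orbit* of length $m$ consists of vectors $g_j=(1,\omega_j)$ and $d_j$ for $0\le j\le m$, and step lengths $\alpha_j>0$ for $j<m$. They satisfy $g_0^Td_0=-\|g_0\|^2$, $g_{j+1}=g_j+\alpha_jHd_j$ and (1.2), with $s_j=\alpha_jd_j$. Put

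$$N_j=\|g_j\|^2,\qquad z_j=\frac{d_j}{N_j}=(-c_j,\zeta_j),\qquad\bar\alpha_j=\frac1{N_j(\delta\|z_j\|^2+\frac12z_j^THz_j)}.$$

Each step is assigned one of two types, subject to the following conditions.

- (E) $z_j^THz_j\ge2\delta\|z_j\|^2$ and $\alpha_jN_jz_j^THz_j=1$.
- (B) $z_j^THz_j\le2\delta\|z_j\|^2$, $\alpha_j\in\{1,\rho,\rho^2,\dots\}$, $\alpha_j\le\bar\alpha_j$, and either $\alpha_j=1$ or $\alpha_j\ge\rho\bar\alpha_j$.

The *gain* of step $j$ is $\Gamma_j=\alpha_jN_j-\frac12s_j^THs_j$.

**Proposition 2.7.** *Fix $m$. Take a sequence of runs, not necessarily distinct, started in a bounded set. In each choose an index $k$, so that $x_k\to0$ along the sequence and $\omega_k$ is defined and bounded. Then, along a subsequence, the types of steps $k,\dots,k+m-1$ are constant, and*

$$g_{k+j}/q_k,\qquad d_{k+j}/q_k,\qquad\alpha_{k+j},\qquad\Delta_{k+j}/q_k^2$$

*converge to the quantities $g_j,d_j,\alpha_j,\Gamma_j$ of a model orbit with these types.*

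**Proof.** For $\|s\|=O(|q_k|)$ we have, uniformly,

$$g(x_k+s)=g_k+Hs+o(|q_k|),\qquad f(x_k+s)=f_k+g_k^Ts+\tfrac12s^THs+o(q_k^2).$$

By Proposition 2.4 and induction, the next $m$ gradients, directions and steps are $O(|q_k|)$. Also $q_{k+j}/q_k\to1$, so the runs do not stop. We may therefore choose a subsequence with constant types along which the listed quantities converge. The recurrences pass to the limit. So does (1.3), which for the model reads $\alpha\le\bar\alpha_j$.

For an E-step the limit satisfies $\alpha_jN_jz_j^THz_j=1$ and $\alpha_j\le\bar\alpha_j$, which is (E). If $z_j^THz_j>2\delta\|z_j\|^2$, the trial steps converge to a number below $\bar\alpha_j$ and are eventually accepted. A B-step therefore has the opposite weak inequality. If a B-step has $\alpha_j<1$, then $\alpha_j/\rho$ was rejected, so $\alpha_j/\rho\ge\bar\alpha_j$. □

We record some identities for model orbits. Since $g_j^Tz_j=-1$, we have $c_j=1+\omega_j^T\zeta_j$. The number $\chi_j=\alpha_jN_jz_j^THz_j$ lies in $[0,1]$ and equals $1$ for an E-step. Direct substitution gives $g_{j+1}^Tz_j=\chi_j-1$ and

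$$\tfrac12\alpha_jN_j\le\Gamma_j\le\alpha_jN_j,\qquad\delta\|s_j\|^2\le\Gamma_j,\qquad\|y_j\|^2\le L\alpha_jN_j. \tag{2.5}$$

An E-step has $\Gamma_j=1/(2\zeta_j^TA\zeta_j)$. Formula (1.2) can be written as $d_{j+1}=-\theta_jg_{j+1}+\beta_jd_j$, where $\theta_j=1+\beta_jg_{j+1}^Td_j/\|g_{j+1}\|^2$. In the model,

$$\beta_j=\frac{g_{j+1}^Ty_j/N_j+t\alpha_j(1-\chi_j)}{1-t+t\chi_j},\qquad\theta_j=1-\beta_j(1-\chi_j)\frac{N_j}{N_{j+1}}. \tag{2.6}$$

## 3. Speed of convergence in any dimension

From now on, constants, including those in $O(\cdot)$, depend only on $t,\rho,\mu$ and $L$. In particular they do not depend on $\delta$ or $n$. We need one lemma for each type of step.

**Lemma 3.1.** *There is a constant $\eta_0>0$ with the following property. If step $j$ of a model orbit is a B-step and $\delta N_j\le\eta_0$, then $\alpha_j=1$, $\zeta_j=O(\sqrt\delta)$, and*

$$c_j-1,\quad\beta_j-\tau,\quad\theta_j-(1-\tau),\quad N_{j+1}/N_j-1\qquad\text{are all }O\big(\sqrt{\delta N_j}\big).$$

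*Moreover,*

$$\omega_{j+1}=\omega_j+O(\sqrt\delta N_j),\qquad\zeta_{j+1}=(\tau-1)\frac{\omega_{j+1}}{N_{j+1}}+O(\sqrt\delta). \tag{3.1}$$

*If $t\ne1/2$ and step $j+1$ is also a B-step, then $\omega_{j+1}=O(\sqrt\delta)$.*

**Proof.** Note that $\delta\le\eta_0$. Condition (B) gives $\|\zeta_j\|=O(\sqrt\delta|c_j|)$, so

$$|c_j-1|=|\omega_j^T\zeta_j|=O\big(\sqrt{\delta N_j}\,|c_j|\big).$$

For small $\eta_0$ this proves the estimates for $c_j$ and $\zeta_j$. It also gives $\bar\alpha_j\ge1/(2\delta N_j\|z_j\|^2)>1$, so $\alpha_j=1$. Hence $y_j=N_jHz_j=O(\sqrt\delta N_j)$ and $\chi_j=O(\delta N_j)$. The other estimates, including (3.1), now follow from (2.6).

If step $j+1$ is a B-step, then, after decreasing $\eta_0$, the first part gives $\zeta_{j+1}=O(\sqrt\delta)$. By (3.1),

$$\|\omega_{j+1}\|=O(\sqrt\delta N_{j+1})=O(\sqrt{\eta_0})\,(1+\|\omega_{j+1}\|^2)^{1/2}.$$

For small $\eta_0$ this forces $N_{j+1}\le2$, and hence $\omega_{j+1}=O(\sqrt\delta)$. □

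Consecutive E-steps are conjugate gradient steps, with an arbitrary first direction, for an inconsistent singular linear system. The orthogonality relations below are those known in the positive definite case [13]. For inconsistent systems with the usual first direction, see [12].

**Lemma 3.2.** *Let steps $i,\dots,l-1$ of a model orbit be E-steps, where $l>i$. Put $\gamma=g_{i+1}^Ty_i/N_{i+1}$. Define $\tilde z_j=(-\tilde c_j,\tilde\zeta_j)$ by $\tilde z_i=\gamma z_i$ and $\tilde z_j=z_j$ for $j>i$.*

*(a) For $i\le j<l$ we have $z_{j+1}^THz_j=0$, $g_{j+1}^T\tilde z_j=0$ and $\tilde c_{j+1}=\tilde c_j+1/N_{j+1}$. The number $K=\|\tilde z_j\|^2-\tilde c_j$ is the same for all $i\le j\le l$.*

*(b) For $i<j<l$ we have $N_{j+1}\|\zeta_j\|^2\le\kappa$.*

*(c) The total gain of these steps is at least $(l-i-1)^3/(8\pi^2\kappa^2L)$.*

**Proof.** For an E-step, $g_{j+1}^Tz_j=0$, $y_j^Tz_j=1$ and

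$$z_{j+1}=\frac{g_{j+1}^Ty_j}{N_{j+1}}z_j-\frac{g_{j+1}}{N_{j+1}}.$$

Thus $z_{j+1}^Ty_j=0$, that is, $z_{j+1}^THz_j=0$. For $i<j<l$ it follows that $g_{j+1}$ is orthogonal to both $z_j$ and $z_{j-1}$, and hence to $g_j$. So $\tilde z_{j+1}=\tilde z_j-g_{j+1}/N_{j+1}$ for all $i\le j<l$. Both $\tilde c_j$ and $\|\tilde z_j\|^2$ then increase by $1/N_{j+1}$, which proves (a).

By the same orthogonality and (2.5), $N_{j+1}\le\|y_j\|^2\le L/(\zeta_j^TA\zeta_j)$ for $i<j<l$. This proves (b).

For (c), let $i<j<l$. Since $c_j=\omega_{j+1}^T\zeta_j$, part (b) gives $\|z_j\|^2\le\kappa$. Put $X_j=c_j-\frac12$ and $P=(K+\frac14)^{1/2}$. Then

$$X_j^2+\|\zeta_j\|^2=P^2,\qquad P\le\sqrt\kappa+\tfrac12\le\tfrac32\kappa.$$

By (a) and (b), the intervals $[X_j,X_j+\|\zeta_j\|^2/\kappa]$ lie in $[-P,P]$ and do not overlap. On the $j$th interval, $P^2-X^2\le(1+2P/\kappa)\|\zeta_j\|^2\le4\|\zeta_j\|^2$. Therefore

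$$\sum_{i<j<l}\frac{\|\zeta_j\|}{2\kappa}\le\int_{-P}^P\frac{dX}{\sqrt{P^2-X^2}}=\pi.$$

Hölder's inequality gives $\sum\|\zeta_j\|^{-2}\ge(l-i-1)^3/(2\pi\kappa)^2$. Since $\Gamma_j\ge1/(2L\|\zeta_j\|^2)$, part (c) follows. □

The main point of the next proof is that, between two B-steps, $\|\omega\|$ grows essentially at least as fast as the planar map $F_\tau$ prescribes, whatever the spectrum of $A$.

**Lemma 3.3.** *Let $1/3<t<1$ and $t\ne1/2$. There are positive constants $C_0,C_1,\eta,\delta_0$ such that, for $\delta\le\delta_0$, every model orbit of length $m=\lceil\delta^{-1/3}\rceil$ with $\|\omega_m\|\ge C_0\sqrt\delta$ has total gain greater than $\eta/\delta$. If $n=2$, the same holds with $m=\lceil C_1\log(1/\delta)\rceil$.*

**Proof.** Suppose that the total gain is at most $\eta/\delta$. The implied constants below do not depend on $\eta$. We take $\eta$ small, and then $\delta_0\le\eta$ small. Every E-step satisfies

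$$\|\zeta_j\|^2\ge\frac{\delta}{2L\eta}. \tag{3.2}$$

*(i) Every B-step with $j\ge1$ has $\delta N_j=O(\eta)$.* By (2.5),

$$\|y_{j-1}\|\|d_{j-1}\|\le N_{j-1}\sqrt{L/\delta},\qquad\|s_{j-1}\|\le\sqrt\eta/\delta.$$

Since $\|d_j\|\le\|g_j\|+|\beta_{j-1}|\|d_{j-1}\|$, formula (2.6) gives $\delta\|d_j\|^2=O(N_j+\eta/\delta)$. There is nothing to prove if $N_j<\eta/\delta$. Otherwise $\bar\alpha_j\ge N_j/(2\delta\|d_j\|^2)$ is bounded below by a positive constant, and so is $\alpha_j$. Then $N_j\le2\Gamma_j/\alpha_j=O(\eta/\delta)$. Thus Lemma 3.1 applies to all these steps.

*(ii) No two consecutive steps with indices at least $1$ are B-steps.* If steps $j$ and $j+1$ were, Lemma 3.1 would give $\omega_{j+1}=O(\sqrt\delta)$, and then $\omega_{j+2},\zeta_{j+2}=O(\sqrt\delta)$. For small $\eta$, (3.2) shows that step $j+2$, if there is one, is again a B-step. By induction the last two steps are B-steps. Applying the same estimates to that pair gives $\omega_m=O(\sqrt\delta)$, which is excluded by taking $C_0$ large.

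*(iii) Growth between B-steps.* Let $i-1\ge1$ and $l$ be the indices of two successive B-steps, so that $l>i$. Put $r=\|\omega_i\|$. By (3.1) and (3.2), $r>0$ and

$$\zeta_i=\frac{\tau-1}{N_i}\big(\omega_i+O(\sqrt\eta\,r)\big),\qquad c_i=(1+O(\sqrt\eta))\frac{1+\tau r^2}{N_i}. \tag{3.3}$$

Hence

$$g_i^Tg_{i+1}=N_i+\frac{\omega_i^TA\zeta_i}{\zeta_i^TA\zeta_i}=MN_i,\qquad M=\frac\tau{\tau-1}+O(\sqrt\eta).$$

In Lemma 3.2 we therefore have $\gamma=1-MN_i/N_{i+1}$. If $\tau<1$, then $\gamma>1$. If $\tau>1$, the Cauchy–Schwarz inequality gives $N_{i+1}\ge M^2N_i$, so $\gamma\ge1-1/M=1/\tau+O(\sqrt\eta)$. In both cases

$$\tilde c_i\ge b:=\tfrac12\min\{\tau,1/\tau\}.$$

At the other end, Lemma 3.1 gives $c_l=1+O(\sqrt\eta)$ and $K=\|z_l\|^2-c_l=O(\sqrt\eta)$. We may thus assume that $|K|\le b/4$ and that all the $\tilde c_j$ lie in $[b,2]$. Consider the squared slope

$$S_j=\frac{\|\tilde\zeta_j\|^2}{\tilde c_j^2}=\frac{K+\tilde c_j}{\tilde c_j^2}-1.$$

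The derivative of $(K+c)/c^2$ is at most $-1/8$ on $[b,2]$, so

$$S_{j+1}\le S_j-\frac1{8N_{j+1}}\qquad(i\le j<l). \tag{3.4}$$

The relation $g_l^T\tilde z_{l-1}=0$, together with (3.3) and (3.4), now gives

$$\|\omega_l\|\ge S_{l-1}^{-1/2}\ge S_i^{-1/2}=(1+O(\sqrt\eta))F_\tau(r).$$

We have $F_\tau(r)\ge2\sqrt\tau/|1-\tau|$ and $\omega_{l+1}-\omega_l=O(\sqrt{\eta N_l})$. Consequently

$$\|\omega_{l+1}\|\ge(1-O(\sqrt\eta))\frac{\max\{2\sqrt\tau,\ \tau\|\omega_i\|\}}{|1-\tau|}. \tag{3.5}$$

*(iv) Counting the steps.* Since $t>1/3$, we have $\tau/|1-\tau|>1$. By (3.5), the values of $\|\omega\|$ after successive B-steps grow geometrically from a positive constant. By (i) and Lemma 3.1 they are $O(\delta^{-1/2})$. There are therefore $O(\log(1/\delta))$ B-steps.

Between two of them, (3.4) and Lemma 3.2(b) give $S_{j+1}\le(1-b^2/(8\kappa))S_j$ for $i<j<l$. Also $S_i=O(1)$, while $S_j\ge\delta/(8L)$ for $i<j<l$ by (3.2). Hence $l-i=O(\log(1/\delta))$.

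Apart from step $0$, at most two strings of E-steps remain, one at each end of the orbit. Lemma 3.2(c) bounds their lengths, and altogether

$$m=O\big((\eta/\delta)^{1/3}\big)+O\big(\log^2(1/\delta)\big).$$

This is false when $\eta$, and then $\delta_0$, are small.

If $n=2$, Lemma 3.2(a) gives $\zeta_{j+1}=0$ after each E-step, so E-steps are never consecutive. Then $m=O(\log(1/\delta))$, which is false for large $C_1$. □

**Theorem 3.4.** *Let Assumptions 2.2 and 2.3 hold, and let $1/3<t<1$ with $t\ne1/2$. There are positive constants $b_0,C_0,\delta_0$, depending only on $t,\rho,\mu,L$, with the following property. Let $\delta\le\delta_0$, take any sublinear run, and put*

$$\nu_k=\#\{j\le k:\ \|w_j\|\ge C_0\sqrt\delta\,|q_j|\}.$$

*Then, for some $D$ depending on the run,*

$$T_k\ge b_0\,\delta^{-2/3}\nu_k-D\quad\text{for all }k.$$

*If $n=2$, the factor $\delta^{-2/3}$ may be replaced by $1/(\delta\log(1/\delta))$.*

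**Proof.** Take $m$ and $\eta$ from Lemma 3.3. Every sufficiently large index $j$ counted by $\nu_k$ satisfies $T_j-T_{j-m}\ge\eta/(2\delta)$. Otherwise Propositions 2.5 and 2.7, applied at the indices $j-m$, would give a model orbit contradicting the lemma.

Add these inequalities. Each increment of $T$ is positive and is used at most $m$ times, so $mT_k\ge\eta\nu_k/(2\delta)$ up to an additive term independent of $k$. □

**Remark 3.5.** The theorem gives no lower bound for $\nu_k$, and $\nu_k$ cannot be replaced by $k$. For $f=u^4+\frac12\xi^TA\xi$, a run started near $0$ on the $u$-axis takes unit gradient steps, and its speed tends to $1$ for every $t$. Lemma 3.3 also fails at $t=1/2$, where the model has constant orbits with $\zeta_j=0$ and $\|\omega_j\|=1$.

## 4. Speed of convergence in the plane

Let $n=2$, $A=\lambda>2\delta$ and $R=(\lambda/(2\delta)-1)^{1/2}$. The first conditions in (E) and (B) become $|c_j|\le R|\zeta_j|$ and $|c_j|\ge R|\zeta_j|$. Lemma 3.2(a) and (2.6) give two rules for model orbits.

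**(P1)** After an E-step, $\zeta_{j+1}=0$ and $|\omega_{j+1}|=|c_j/\zeta_j|\le R$.

**(P2)** Let $\zeta_j=0$ and $r=|\omega_j|$. Then step $j$ is a B-step with

$$\bar\alpha_j=\frac1{\delta(1+r^2)},\qquad\omega_{j+1}=\omega_j,\qquad\Gamma_j=\alpha_j(1+r^2).$$

With $\beta=\tau\alpha_j$ we have $c_{j+1}=(1+\beta r^2)/N_j$ and $\zeta_{j+1}=(\beta-1)\omega_j/N_j$. So if $F_\beta(r)<R$, then step $j+1$ is an E-step and

$$|\omega_{j+2}|=F_\beta(r),\qquad\Gamma_{j+1}=\frac{(1+r^2)^2}{2\lambda(1-\beta)^2r^2}.$$

Call $\alpha$ *admissible* for $r$ if (B) allows it when $\bar\alpha=1/(\delta(1+r^2))$. An admissible $\alpha<1$ requires $1+r^2\ge1/\delta$. A compact interval $J\subset(0,R]$ is *trapping* if $F_{\tau\alpha}(r)$ lies in the interior of $J$ for every $r\in J$ and every admissible $\alpha$.

A run is *locked* in $J$ if it is infinite and, from some index on, B-steps and E-steps alternate, $\omega_k$ is bounded, and $|\omega_k|\in J$ at each B-step. A locked run is sublinear by Proposition 2.5.

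**Lemma 4.1.** *Let $J$ be trapping.*

*(a) If a model orbit obtained from Proposition 2.7 has $\zeta_j=0$ and $|\omega_j|\in J$ for some $j$, then infinitely many members of the sequence of runs are locked in $J$.*

*(b) Let $J'$ be a compact subset of the interior of $J$. Every run started sufficiently near $0$ with $1/|\omega_0|\in J'$ is locked in $J$.*

**Proof.** Call an index $k$ of a run *good* if step $k-1$ is an E-step, $|\omega_{k-1}|\le1+\max J$ and $|\omega_k|\in J$. Suppose that $k$ is good and $f_{k-1}$ is small enough, uniformly over a bounded set of starting points. Then step $k$ is a B-step and $k+2$ is good. Indeed, Proposition 2.7 applied to a sequence of counterexamples would contradict (P1) and (P2). Since $f_k$ decreases, one such index locks the run.

In (a), extend the model orbit by two steps along a further subsequence. By (P2), the index $k+j+2$ is good in all sufficiently late members of that subsequence.

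In (b), a sequence of counterexamples with $x_0\to0$ gives a model orbit with $|c_0/\zeta_0|=1/|\omega_0|\in J'$. Its first step is an E-step, so (P1) and (a) give a contradiction. □

For $t\ge1/3$ we use the condition

$$\tau\rho^j\ne1\ \text{ for all integers }j\ge0,\qquad\lambda>\Lambda:=\max_{j\ge0}\frac{2\tau^2\rho^j}{(1-\tau\rho^j)^2}. \tag{4.1}$$

When $1/3\le t<1/2$, it says only that $\lambda>2t^2/(1-2t)^2$.

**Theorem 4.2.** *Let Assumptions 2.2 and 2.3 hold with $n=2$. Let $0<t<1$, and assume (4.1) if $t\ge1/3$. There are positive constants $b_0,\delta_0$, depending only on $t,\rho,\lambda$, such that the following hold for $\delta\le\delta_0$.*

*(a) Every sublinear run with infinitely many E-steps eventually alternates between B-steps and E-steps. If $t<1/3$, then*

$$\lim_{k\to\infty}\frac{T_k}k=h:=\frac{1-2t+(1-t)/\lambda}{1-3t}.$$

*If $t\ge1/3$, then*

$$\frac{b_0}\delta\le\liminf_{k\to\infty}\frac{T_k}k\le\limsup_{k\to\infty}\frac{T_k}k\le\frac1\delta.$$

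*(b) Part (a) applies to all runs started in a certain open set whose closure contains $0$.*

*(c) Suppose that $f=\phi(u)+\frac12\lambda\xi^2$, and that either $t>1/2$ or $(1-2t)\lambda>2$. Then part (a) applies to every run started sufficiently near $0$ with $u_0\xi_0\ne0$.*

**Proof.** *(i) The interval $J=[\delta^{1/4},R]$ is trapping.* Let $r\in J$, let $\alpha$ be admissible and put $\beta=\tau\alpha$. Then

$$\alpha\ge\min\{1,2\rho/\lambda\},\qquad\alpha r^2\le1/\delta, \tag{4.2}$$

and $|1-\beta|$ is bounded away from zero. Hence $F_\beta(r)\ge2\sqrt\beta/|1-\beta|\ge b_1$ for a constant $b_1>0$. Also

$$F_\beta(r)\le O(\delta^{-1/4})+\frac{\beta r}{|1-\beta|}.$$

The last term is at most $\tau R/(1-\tau)$ if $t<1/3$, and at most $\sqrt{\Lambda/(2\delta)}$ otherwise. Since $R\sim\sqrt{\lambda/(2\delta)}$, the interval is trapping for small $\delta$.

*(ii) The speed of a locked run.* By Propositions 2.5 and 2.7 and (P1)–(P2), every limit of late segments of a locked run is described by a chain $r_{j+1}=F_{\tau\alpha_j}(r_j)$ in $J$, with $\alpha_j$ admissible for $r_j$. It suffices to determine the behaviour of these chains for large $j$, uniformly over all chains.

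Let $t<1/3$. For $j\ge1$ we have $r_j\ge b_1$, and so

$$r_{j+1}\le F_\tau(r_j)\le\frac\tau{1-\tau}r_j+O(1).$$

Here $\tau/(1-\tau)<1$. After a number of terms independent of the chain, $r_j$ therefore lies in an interval $[b_1,b_2]$ independent of $\delta$. For small $\delta$, only $\alpha_j=1$ is admissible there. Now

$$\frac{d\log F_\tau(r)}{d\log r}=\frac{\tau r^2-1}{\tau r^2+1}\in(-1,1).$$

Thus $r_j$ converges uniformly to the fixed point $r_*$, where $r_*^2=1/(1-2\tau)=(1-t)/(1-3t)$. By (P2), the two gains at $r_*$ are $1+r_*^2$ and $2r_*^2/\lambda$, and their mean is $h$. So the run satisfies $|\omega_k|\to r_*$ and $T_k/k\to h$.

Let $t\ge1/3$, so that $\tau\ge|1-\tau|$. If $\alpha_j=1$, then $r_{j+1}\ge r_j+1/(|1-\tau|R)$. This can happen at most $|1-\tau|R^2$ times in succession. If $\alpha_j<1$, then $1+r_j^2\ge1/\delta$, and (4.2) gives

$$r_{j+1}\ge\frac{\tau\alpha_jr_j}{\max\{1,\tau\}}\ge b_3\delta^{-1/2}$$

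for a constant $b_3>0$. Once this bound holds, it is preserved in both cases. From then on, each B-step gains $\alpha_j(1+r_j^2)\ge2b_0/\delta$ for a suitable $b_0$. This proves the lower bound for the speed, and the upper bound is (2.3).

*(iii) Proof of (a).* Call an index $k$ *low* if step $k$ is a B-step and $|\omega_k|\le\delta^{1/4}$. Let $j$ be low in a model orbit. By Lemma 3.1, $\omega_{j+1}$ and $\zeta_{j+1}$ are $O(\delta^{1/4})$, and there are two possibilities.

- Step $j+1$ is a B-step, and $|\omega_{j+1}|=O(\sqrt\delta)<\delta^{1/4}$.
- Step $j+1$ is an E-step, and (P1) gives $\zeta_{j+2}=0$ and $|\omega_{j+2}|\in[1,R]\subset J$.

Applying Proposition 2.7 and Lemma 4.1(a) to a sequence of counterexamples, we obtain the following fact, uniformly over a bounded set of starting points.

(∗) In a run that is not locked in $J$, a low index with $f_k$ small enough is followed only by low indices.

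Now suppose that a sublinear run with infinitely many E-steps is not locked in $J$. Apply Proposition 2.7 at its E-steps. By (P1) and Lemma 4.1(a), the limit has $\zeta_1=0$ and $|\omega_1|<\delta^{1/4}$. The run therefore has arbitrarily late low indices. By (∗) it has only finitely many E-steps, a contradiction. Part (a) now follows from (ii).

*(iv) Proof of (b).* By Lemma 4.1(b), all points sufficiently near $0$ with $q\ne0$ and $1<|\omega|<2$ start locked runs. They form an open set. It contains $(u,\xi(u)+3\phi'(u)/(2\lambda))$ for all small $u\ne0$, because $\omega\to3/2$ along this curve.

*(v) Proof of (c).* The hypotheses imply $\lambda>2$; for $t>1/2$ this follows from (4.1). Suppose that there are runs, not locked in $J$, with $x_0\to0$ and $u_0\xi_0\ne0$. We claim that along a subsequence there is a low index $k\in\{0,1\}$ with

$$\xi_k\ne0,\qquad\liminf|\xi_{k+1}/\xi_k|\ge1. \tag{4.3}$$

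If $\omega_0$ stays bounded, apply Proposition 2.7. If step $0$ is a B-step, the limit has $|\omega_0|\le1/R$. Then the index $0$ is low, $\alpha_0=1$ and $\xi_1=(1-\lambda)\xi_0$. If step $0$ is an E-step, then (P1), (P2) and Lemma 4.1(a) show that the limit has $0<|\omega_1|<\delta^{1/4}$ and $\omega_2=\omega_1$. Then the index $1$ is low and $\xi_2/\xi_1\to1$.

Otherwise we may assume that $|\omega_0|\to\infty$. Since $\phi''(0)=0$, the first trial step is

$$\frac{q_0^2+w_0^2}{o(q_0^2)+\lambda w_0^2}\to\frac1\lambda.$$

It decreases $f$ by $(1+o(1))w_0^2/(2\lambda)$, so it is accepted because $\lambda>2\delta$. This gives

$$q_1\sim q_0,\qquad w_1=(1-\lambda\alpha_0)w_0\sim-q_0^2/w_0.$$

Hence $g_1^Td_0=o(q_0^2)$ and $g_1^Ty_0\sim q_0^2$, so that $\beta_0\sim q_0^2/w_0^2$ and $\theta_0\to1$. The second component of $d_1$ is therefore $-\theta_0w_1-\beta_0w_0=o(w_1)$. It follows that $\omega_1\to0$ and $\xi_2/\xi_1\to1$. The index $1$ is low by Proposition 2.7 and (P2). This proves (4.3).

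By (∗), all later indices are low. At low indices near $0$, Proposition 2.7 and Lemma 3.1 give $\alpha_k=1$, $\beta_k=\tau+O(\sqrt\delta)$ and $\theta_k=1-\tau+O(\sqrt\delta)$. As $w=\lambda\xi$, we have exactly

$$\xi_{k+2}=(1+\beta_k-\lambda\theta_k)\xi_{k+1}-\beta_k\xi_k.$$

The hypothesis of (c) says that $|1+\tau-\lambda(1-\tau)|>1+\tau$. So there is a constant $b_4>0$ such that, for small $\delta$, the inequality $|\xi_{k+1}|\ge(1-b_4)|\xi_k|$ implies $|\xi_{k+2}|\ge|\xi_{k+1}|$. By (4.3) and induction, $\xi_k$ does not tend to zero in sufficiently late members of the sequence of runs. This contradicts Proposition 2.4. □

**Corollary 4.3.** *For every $n\ge2$, every positive definite $A$ and every $t\in(0,1/3)$, the conclusion of Theorem 3.4 fails for $f=u^4+\frac12\xi^TA\xi$.*

**Proof.** A run started in the plane spanned by the $u$-axis and an eigenvector of $A$ stays in that plane. For each small $\delta$, the proof of Theorem 4.2 gives such a run with $\|\omega_k\|\to r_*>1$ and $T_k\sim hk$. For any fixed $C_0$ and small $\delta$ it has $\nu_k\sim k$, whereas $h$ does not depend on $\delta$. □

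## 5. A test problem

Lemma 4.1 does not require $\delta$ to be small, so it can be applied with the values $\delta=10^{-4}$, $\rho=1/2$ and $\varepsilon_0=10^{-8}$ used in [10]. Take

$$f(u,\xi)=u^4+5\xi^2.$$

Then $\lambda=10$, $R>223$ and $f_k=(8T_k)^{-2}$. Consider nonzero starting points sufficiently near $0$ with

$$|u_0|^3/100\le|\xi_0|\le|u_0|^3/50,$$

that is, with $1/|\omega_0|\in[20,40]$. The figures below come from the formulae of Section 4, not from simulation.

For $t=0.2$ we have $F_\tau(r)=(4+r^2)/(3r)$. The interval $[1,50]$ is trapping, and only $\alpha=1$ is admissible on it. Part (ii) of the last proof gives $T_k/k\to h=1.7$.

For $t=0.4$, Table 1 shows that $[18,201]$ is trapping.

TABLE 1. The map $F_{\tau\alpha}$ on $[18,201]$ for $t=0.4$.

| $\alpha$ | Admissible only if | $F_{\tau\alpha}(r)$ | Image lies in |
|---|---|---|---|
| $1$ | $18\le r<100$ | $2r+3/r$ | $(36,200.1)$ |
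| $1/2$ | $99<r<142$ | $r/2+3/(2r)$ | $(49,72)$ |
| $1/4$ | $141<r<200$ | $r/5+6/(5r)$ | $(28,41)$ |
| $1/8$ | $199<r\le201$ | $r/11+12/(11r)$ | $(18,19)$ |

A B-step with $\alpha<1$ gains at least $\rho/\delta=5000$. If three successive B-steps have $\alpha=1$, then the third has $r\ge72$ and gains more than $5000$. Hence $\liminf T_k/k\ge5000/6>833$.

From the same starting points, the choice $t=0.2$ therefore needs asymptotically at least $490$ times as many iterations as $t=0.4$ to reach a given small function value.

## 6. Conclusion

For small $\delta$, and at convex singular minimizers of the kind considered here, the parameter of the projected PRP algorithm has a threshold at $t=1/3$. For $0<t<1/3$ the algorithm can lock into a zigzag whose speed does not depend on $\delta$. Above the threshold, except at $t=1/2$, a run can be slow only by spending most of its iterations near the valley floor. Under the conditions of Theorem 4.2, the planar speed for $t\ge1/3$ has the largest order that the line search permits.

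We have not treated $t=0$, where $F_0(r)=1/r$ has no attracting point. We do not know whether the exponent $2/3$ is sharp for $n\ge3$. Kernels of higher dimension, which include that of the extended Powell function tested in [10], also remain open.

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", *Ann. Inst. Statist. Math.* **11** (1959) 1–16.

[2] N. T. An, "Secant acceleration of DC iterations", Preprint, 2026, arXiv:2612.00895.

[3] X.-M. An, D.-H. Li and Y. Xiao, "Sufficient descent directions in unconstrained optimization", *Comput. Optim. Appl.* **48** (2011) 515–532.

[4] N. Andrei, "Open problems in nonlinear conjugate gradient algorithms for unconstrained optimization", *Bull. Malays. Math. Sci. Soc.* **34** (2011) 319–330.

[5] S. Babaie-Kafaki, "A survey on the Dai–Liao family of nonlinear conjugate gradient methods", *RAIRO Oper. Res.* **57** (2023) 43–58.

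[6] S. Babaie-Kafaki and R. Ghanbari, "The Dai–Liao nonlinear conjugate gradient method with optimal parameter choices", *European J. Oper. Res.* **234** (2014) 625–630.

[7] S. Babaie-Kafaki, M. Kimiaei and Z. Aminifard, "From a scalar to a matrix setting for the Dai–Liao parameter", Preprint, 2026, arXiv:2607.17337.

[8] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods", *Appl. Math. Optim.* **43** (2001) 87–101.

[9] D. Davis, D. Drusvyatskiy and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth", Preprint, 2024, arXiv:2409.19791.

[10] S. Huang, Z. Wan and S. Deng, "A modified projected conjugate gradient algorithm for unconstrained optimization problems", *ANZIAM J.* **54** (2013) 143–152.

[11] L. Li and W. Zhou, "On the convergence properties of the modified Polak–Ribière–Polyak method with the standard Armijo line search", *ANZIAM J.* **55** (2014) E79–E89.

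[12] A. Lim, Y. Liu and F. Roosta, "Conjugate direction methods under inconsistent systems", Preprint, 2024, arXiv:2401.11714.

[13] M. J. D. Powell, "Some convergence properties of the conjugate gradient method", *Math. Program.* **11** (1976) 42–49.

[14] L. Zhang, W. Zhou and D.-H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence", *IMA J. Numer. Anal.* **26** (2006) 629–640.
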